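# Termination of the Maximum-Augmentation Rule for Network Flows with Incommensurable Capacities

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper determines which irrational numbers can keep the second refinement of Edmonds and Karp from terminating. That refinement of the Ford-Fulkerson labeling method always augments along a path giving the largest increase in flow value. Arithmetic is assumed to be exact.

First we show that the rule terminates, however ties are broken, on every network whose capacities are integer combinations of 1 and a Liouville number $\theta$. The same holds for rationally independent numbers $1,\theta_1,\dots,\theta_r$ when the $\theta_i$ have simultaneous rational approximations of every polynomial order.

Next we prove the converse. For every other irrational $\theta$, including $\sqrt2$, $\pi$, and almost every real number, there is a network with capacities of this form on which the rule runs forever, however ties are broken. There is even a fixed graph, depending on $\theta$, on which it is undecidable from the capacities whether the rule terminates. The converse also holds for several generators. The proof shows that the rule can simulate programs of additions, subtractions, and sign tests whose registers are bounded by a geometrically shrinking clock.

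The closest earlier result is due to Queyranne (1980), who used the golden ratio to build a network on which the rule does not terminate. Backman and Huynh showed that any two incommensurable numbers can defeat the labeling method when its paths may be chosen freely.

KEY WORDS AND PHRASES: network flows, widest augmenting paths, Liouville numbers, undecidability

## 1. *The Termination Problem*

**1.1. THE MAXIMUM-AUGMENTATION RULE.** A *network* is a directed graph on $n$ nodes, with a source $s$, a sink $t$, and a finite capacity $c(u,v)\ge0$ on each arc. Given a flow $f$, the *residual capacity* of an ordered pair of nodes is

$$e(u,v)=c(u,v)-f(u,v)+f(v,u),$$

where terms belonging to absent arcs are zero. An *augmenting path* is a sequence of distinct nodes from $s$ to $t$ whose consecutive pairs have positive residual capacity. The least of these residual capacities is its *width* $\epsilon$. Augmenting along the path lowers $e(u,v)$ by $\epsilon$ and raises $e(v,u)$ by $\epsilon$ for each consecutive pair $(u,v)$.

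Edmonds and Karp [5, Section 1.3] proposed always choosing a widest path. A *run* is a sequence of such augmentations, starting from the zero flow and continuing as long as an augmenting path exists. Ties may be broken in any way.

Let $\epsilon_0,\epsilon_1,\dots$ be the widths in a run, and let $D_k$ be the amount by which the flow value falls short of the maximum after $k$ augmentations. The nodes reachable from $s$ through pairs with $e>\epsilon_k$ do not include $t$. Hence $D_k\le M\epsilon_k$, where $M=n^2$, and

$$D_k\le (1-1/M)^kD_0. \tag{1}$$

This is the estimate of [5]. For integer capacities it bounds the length of a run, but for real capacities it gives only convergence.

The labeling method with arbitrary paths can fail to terminate, as Ford and Fulkerson [7] showed. Zwick [11] found the smallest examples. Backman and Huynh [1] obtained an example from any incommensurable pair by simulating the Euclidean algorithm. Shortest paths ensure termination [5], and finiteness with irrational data is studied further in [3]. Widest paths do not ensure it, by Queyranne's example [10]. We ask which numbers can take the place of the golden ratio in an example of this last kind.

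Let $\theta=(\theta_1,\dots,\theta_r)$, $r\ge1$. We assume throughout that $1,\theta_1,\dots,\theta_r$ are linearly independent over the rationals, and we put

$$G(\theta)=\mathbb Z+\mathbb Z\theta_1+\dots+\mathbb Z\theta_r .$$

Any finite set of incommensurable capacities lies in such a group after a change of scale. Call $\theta$ *Diophantine* if there are $\gamma,\tau>0$ such that

$$\max_i|q\theta_i-p_i|\ge\gamma q^{-\tau}\quad\text{for all integers } q\ge1,\ p_1,\dots,p_r. \tag{2}$$

Otherwise call $\theta$ *Liouville*. For $r=1$ this is the usual notion of a Liouville number, an example being $\sum_k10^{-k!}$. Irrational algebraic numbers are Diophantine by Liouville's theorem. So is $\pi$ [8], and so is almost every real number.

We shall prove that some network with capacities in $G(\theta)$ has an infinite run if and only if $\theta$ is Diophantine.

**1.2. LIOUVILLE CAPACITIES.**

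THEOREM 1. *If $\theta$ is Liouville, then every run on a network with capacities in $G(\theta)$ is finite.*

Define the *height* of $g=\mu_0+\sum\mu_i\theta_i\in G(\theta)$ by $\operatorname{ht}(g)=\sum_{i\ge0}|\mu_i|$. Given integers $q\ge1$ and $p_1,\dots,p_r$, put

$$\delta=\max_i|q\theta_i-p_i|,\qquad \psi(g)=\mu_0q+\sum_{i\ge1}\mu_ip_i .$$

Then $\psi$ is a homomorphism from $G(\theta)$ to the integers, and

$$|\psi(g)-qg|\le\delta\operatorname{ht}(g). \tag{3}$$

Let $H\ge1$ bound the heights of the capacities, and let $D\ge\max(1,D_0)$.

LEMMA 1. *If $\delta<1/(8H(4qD)^M)$, then in every run $\psi(\epsilon_k)=0$ for all $k\ge K$, where $K=\lceil M\ln(4qD)\rceil$.*

Theorem 1 follows quickly from the lemma. Suppose a run is infinite, and let $W_k$ be the rational span of $\epsilon_k,\epsilon_{k+1},\dots$. These spaces are finite-dimensional and nested, so they are constant from some index $k_0$ on. Thus $g=\epsilon_{k_0}>0$ belongs to all of them.

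Since $\theta$ is Liouville, we can choose $q$ and the $p_i$ to make $\delta q^M$ as small as we please. Choose them so that Lemma 1 applies and $\delta\operatorname{ht}(g)<g$. As $g$ is a rational combination of widths $\epsilon_k$ with $k\ge K$, the lemma gives $\psi(g)=0$. But (3) gives $\psi(g)>qg-g\ge0$, a contradiction.

PROOF OF LEMMA 1. Each width is one of the current residual capacities. An augmentation therefore at most doubles the largest height of a residual capacity. After $K$ augmentations all these heights are at most $2^KH\le2H(4qD)^M$. By (3), every residual capacity $e$ then satisfies $|\psi(e)-qe|<\frac14$. Also $D_K\le1/(4q)$, by (1).

A pair with $\psi(e)\ne0$ at this moment has $e>3/(4q)$. The remaining widths sum to at most $1/(4q)$, so this pair is never again a bottleneck. Every later width is therefore the residual capacity of one of the other pairs. By induction, the residual capacities of those pairs, and the widths themselves, stay in the kernel of $\psi$. ‖

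The choice of paths entered only through (1). Theorem 1 therefore holds also for any rule that always achieves a fixed positive fraction of the greatest width.

## 2. *The Construction of Infinite Runs*

**2.1. PROGRAMS AND CIRCUITS.** A *program* acts on a vector $z$ of finitely many real *registers*. It is a finite binary tree with an integer linear form at each internal node and a square integer matrix at each leaf. A *step* descends from the root, going left if the form is negative at $z$, right if it is positive, and either way if it is zero. It then multiplies $z$ by the matrix at the leaf reached. Any bounded sequence of additions, subtractions, and sign tests can be written as one step.

A *computation* is an infinite sequence $z^0,z^1,\dots$ produced by successive steps. It *halts* if some $z^k$ is zero. The first register, $a(z)$, is called the *clock*. A starting vector $z^0\neq0$ is *contracting* if every computation from it satisfies

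$$\|z^k\|_\infty=a(z^k)\quad\text{and}\quad a(z^{k+1})\le\tfrac23a(z^k)\qquad\text{for all }k.$$

THEOREM 2. *For each program there is a directed graph with the following property. For every contracting $z^0$, capacities can be assigned so that all runs are finite if every computation from $z^0$ halts, and all runs are infinite if none halts. The capacities are obtained from $z^0$ by a bounded number of additions, subtractions, and sign tests, using a procedure that depends only on the program.*

Disser and Skutella [4] encoded NP-complete problems in the exponentially long runs of the successive shortest path method. Here the simulation must be able to continue forever while obeying (1).

We begin by turning the program into a circuit. A *circuit* is a list of *items*, each carrying a real *datum* $d_i$. The inputs come first. The other items belong to gates of three kinds, whose operands are earlier items.

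(i) A *sum gate* $i$ has $d_i=-\sum_{j\in S}d_j$, where $|S|\le2$. If $S$ is empty it is a *zero gate*.

(ii) A *maximum gate* $i$ has $d_i=\max(-d_j,-d_l)$.

(iii) A *comparator* with operands $j,l$ consists of two items $\alpha,\beta$. Write $d_j=-x$ and $d_l=-x-y$. Then

$$(d_\alpha,d_\beta)=\begin{cases}(x,\ y)&\text{if }x<0,\\ (x+y,\ 0)&\text{if }x>0,\end{cases}$$

and either outcome is permitted if $x=0$. The comparator is followed by a sum gate $\omega$ with $d_\omega=-d_\beta$. No other gate has $\alpha$ or $\beta$ as an operand.

A bounded number of gates suffices to copy, add, subtract, or take a maximum.

Let the integer $\Lambda\ge1$ bound the sum of the absolute coefficients of each form and each matrix row of the program. Let $z$ occur in a computation from a contracting vector, and put $\eta=\Lambda a(z)$. To perform a step, evaluate all the forms and all the matrix products by repeated addition. Every number arising has absolute value at most $\eta$.

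Then work from the leaves to the root. At a node whose form has value $x$, and whose subtrees yield $z_-$ and $z_+$, apply a comparator with $y=\eta$ and compute, coordinate by coordinate,

$$\max\bigl(z_--2(\eta-d_\beta),\ z_+-2d_\beta\bigr).$$

This equals $z_-$ if $d_\beta=\eta$ and $z_+$ if $d_\beta=0$. Repeating the construction with the same $\eta$ gives a circuit of $O(m)$ items that performs $m$ steps. Its data have absolute value at most $3\eta$, and they all vanish if $z=0$. The integer $m$ will be chosen below.

Take two copies of this circuit. An evaluation of both is called a *round*. In each round one copy is *active*, with input $z$, and the other is *idle*, with input 0. The output of each copy becomes the next input of the other, so their roles alternate. Put $E=30\eta$, where $\eta$ belongs to the active copy. Primes will denote quantities of the next round. Thus $E'$ is $30\Lambda$ times the sum of the two output clocks, and $E'\le(2/3)^mE$.

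We now give each item a positive integer *level* $L_i$, and define its *load* by

$$X_i=L_iE+d_i .$$

The items of the circuit receive the levels $J,J-1,\dots,1$ in order, where $J=\lfloor m^2/3\rfloor$, except that the two items of a comparator share a level. The inputs of both copies come first. We also introduce three *banks* of $2m$ *reference items*, with datum 0. For $b=1,2,3$, bank $b$ has the levels

$$2bm^2+\{0,1,\dots,m-1,\ m,2m,\dots,m^2\}.$$

Every integer from 1 to $m^2$ is a difference of two levels in each bank. No level exceeds $7m^2$.

For each input or reference item $i$, append sum gates that compute $-X_i'=-L_iE'-d_i'$ from the outputs of the two copies. Repeated doubling does this with $O(\log m)$ gates. Call the last of them $o(i)$, and insert a zero gate immediately before it. Finally, fill the unused levels at the end of the circuit with zero gates.

Before this padding there are $O(m\log m)$ items. We fix $m$ so large that at least one level is left for padding and $240m^2(2/3)^m<1$. If $z\ne0$, the second condition gives $8m^2E'<\eta$, and the appended gates have data of absolute value at most $8m^2E'$. Hence, for $z\ne0$ and every item $i$,

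$$|X_i-L_iE|\le E/10,\qquad 0\le X_i'\le 8m^2E'<\eta=E/30. \tag{4}$$

If $z=0$, all loads are zero.

**2.2. A NETWORK FOR A CIRCUIT.** A *link* $\ell$ consists of an item $h$, its *head*, and a set of other items, its *members*. For a vector $T$ indexed by the items, the *slack* of $\ell$ is

$$\sigma_\ell(T)=\sum_{j\text{ a member of }\ell}T_j-T_h .$$

Given a bank and a set $S$ of one, two, or three circuit items, choose $h,h^*$ in the bank with $L_h-L_{h^*}=\sum_{j\in S}L_j$. Let $[S]$ be the link with head $h$ and members $S\cup\{h^*\}$. Its slack at the load vector $X$ is $\sum_{j\in S}d_j$.

We create the following links, using bank 1 unless another is named.

(a) A sum gate $i$ with operand set $S$ *owns* $[\{i\}\cup S]$.

(b) A maximum gate $i$ with operands $j,l$ owns $[\{i,j\}]$ and $[\{i,l\}]$.

(c) A comparator with operands $j,l$ has the links

$$\ell_1=[\{\alpha,j\}],\quad \ell_2=[\{\beta\}],\quad \ell_3=[\{\beta,\omega\}],\quad \ell_4=[\{\alpha,\beta,l\}].$$

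Here $\ell_3$ is the link that $\omega$ owns under (a). We use banks 1, 2, 3 for $\ell_1,\ell_2,\ell_3$ respectively, so no item occurs in two of these three links.

(d) An input or reference item $i$ owns a link whose head is the zero gate preceding $o(i)$. Its members are $i$, $o(i)$, and the zero gate of level 1. Its slack at $X$ is $X_i-X_i'$.

The gate definitions and (4) show that all slacks at $X$ are nonnegative. Moreover, each sum or maximum gate owns a link whose slack at $X$ is zero.

Arrange the links in any order in which the four links $\ell_1,\ell_2,\ell_3,\ell_4$ of each comparator follow one another directly. The network has nodes $s,t$ and two nodes $u_\ell,v_\ell$ for each link, joined by an arc in each direction.

For each item $i$ we construct a path $P_i$ from $s$ to $t$ that visits, in order, the links in which $i$ occurs. It crosses $\ell$ from $u_\ell$ to $v_\ell$ if $i$ is a member, and from $v_\ell$ to $u_\ell$ if $i$ is the head. The remaining arcs of $P_i$ are new and belong to it alone. We call them its *connectors*. The use of private arcs whose capacities run out only in the limit comes from Queyranne's example [10].

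To avoid parallel arcs, subdivide each connector by a new node. An augmenting path uses both halves or neither, so we continue to treat a connector as one arc.

Let $X^0$ be the load vector of a first round, with input $z^0$. Give the connectors of $P_i$ capacity $X^0_i$. Give $(u_\ell,v_\ell)$ capacity $\sigma_\ell(X^0)$, and give $(v_\ell,u_\ell)$ capacity $2\sum_iX^0_i$.

Say that a flow is *in state* $T$ if every connector of $P_i$ has residual capacity $T_i$ and $e(u_\ell,v_\ell)=\sigma_\ell(T)$, for all $i$ and $\ell$. The zero flow is in state $X^0$. The flow value never exceeds $\sum_iX_i^0$, so $e(v_\ell,u_\ell)$ is always at least as large as every $T_i$. Therefore

$$\operatorname{width}(P_i)=\min\bigl(T_i,\ \min\{\sigma_\ell(T): i\text{ is a member of }\ell\}\bigr). \tag{5}$$

Augmenting along $P_i$ gives the state in which $T_i$ is lowered by this width and the other coordinates are unchanged.

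LEMMA 2. *Suppose a run reaches the state $X$ of a round with $z\ne0$. Then it goes on to reach the state $X'$ of some permitted evaluation of the next round, provided we may exchange the names of the last connectors of $P_\alpha$ and $P_\beta$ in each comparator.*

Those two connectors both lead from $v_{\ell_4}$ to $t$, so the exchange is harmless. Granting the lemma, every run follows a computation from $z^0$, at $m$ steps per round. If that computation halts, the run reaches state 0, in which all arcs leaving $s$ are saturated. If it does not halt, the run is infinite. This proves Theorem 2.

For the lemma we need two propositions, which exclude paths made from pieces of several $P_i$.

PROPOSITION 1. *If, in state $T$, the width of $P_i$ exceeds $T_j$ for all $j\ne i$, then $P_i$ is the only widest path.*

PROOF. The only connectors that a widest path $Q$ can traverse forward are those of $P_i$. Consider the set consisting of $s$ and the nodes of the first $k$ links, for any $k\ge0$. No connector is directed into this set, and exactly one connector of $P_i$ is directed out of it. So $Q$ leaves the set by that connector. It never returns, since it could not leave again. Thus $Q$ uses every connector of $P_i$ and uses no connector backward, which forces $Q=P_i$. ‖

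PROPOSITION 2. *Let $\alpha,\beta$ form a comparator. If, in state $T$, the widths of $P_\alpha$ and $P_\beta$ exceed $T_j$ for all $j\ne\alpha,\beta$, then every widest path follows one of these two paths as far as $v_{\ell_4}$, and then takes one of their last connectors.*

PROOF. A widest path $Q$ can traverse forward only connectors of $P_\alpha$ and $P_\beta$. The first of these paths visits $\ell_1,\ell_4$, and the second visits $\ell_2,\ell_3,\ell_4$. Hence $Q$ cannot reach a link later than $\ell_4$. Nor can it enter a link earlier than $\ell_1$, since the only usable connectors leaving that part of the network start at $s$.

The only connector joining two of $\ell_1,\ell_2,\ell_3$ belongs to $P_\beta$. So $Q$ follows $P_\alpha$ or $P_\beta$ until it reaches $u_{\ell_4}$. It can enter $\ell_4$ only at that node, and it can reach $t$ only from $v_{\ell_4}$. It must therefore cross $\ell_4$ at once and proceed to $t$. ‖

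PROOF OF LEMMA 2. We treat the occupied levels in decreasing order. On reaching level $L$, the induction hypothesis is that, for some permitted evaluation $X'$,

$$T_j=X_j'\ \text{ if }L_j>L,\qquad T_j=X_j\ \text{ if }L_j\le L .$$

By (4), $T\ge X'$, and

$$T_j\le(L-1)E+E/10\quad\text{whenever }L_j\ne L. \tag{6}$$

*Case 1: level $L$ contains a single item $i$.* We claim that $P_i$ has width $X_i-X_i'$. Let $i$ be a member of $\ell$.

If $\ell$ is a link of type (d) owned by $i$, its other items have lower levels. Its slack is then $\sigma_\ell(X)=X_i-X_i'$.

Otherwise its head $h$ has a higher level than $i$. Then $T_h=X_h'$, and

$$\sigma_\ell(T)\ge\sigma_\ell(X')+X_i-X_i'\ge X_i-X_i' .$$

If $i$ is a gate, it owns a link with $\sigma_\ell(X')=0$, and all other items of that link have higher levels. For that link equality holds throughout. Since $X_i'\ge0$, the claim follows from (5).

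By (4) this width exceeds $LE-E/5$. So (6) and Proposition 1 force an augmentation along $P_i$, after which $T_i=X_i'$.

*Case 2: level $L$ contains a comparator $\alpha,\beta$.* Let $x,y$ be its arguments in the next round. Then $|x|\le E'/30$ and $0\le y\le E'/30$. The slack of $\ell_3$ exceeds $T_\beta$, because $T_\omega$ is still $X_\omega$. Computing the slacks of $\ell_1,\ell_2,\ell_4$, we obtain from (5)

$$\begin{aligned}\operatorname{width}(P_\alpha)&=T_\alpha-\max(LE'+x,\ \ 2LE'+x+y-T_\beta),\\ \operatorname{width}(P_\beta)&=T_\beta-\max(LE',\ \ 2LE'+x+y-T_\alpha).\end{aligned} \tag{7}$$

These formulas remain valid while only $T_\alpha$ and $T_\beta$ change. At the outset the second term in each maximum is negative, and both widths exceed $LE-E/5$.

After an augmentation along either path, its coordinate of $T$ is below $\eta$, while the other path still has width above $LE-E/5$. Proposition 1 then forces the other path. By (7), the two augmentations leave

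$$(T_\alpha,T_\beta)=\begin{cases}(LE'+x,\ LE'+y)&\text{if }P_\alpha\text{ is first},\\ (LE'+x+y,\ LE')&\text{if }P_\beta\text{ is first}.\end{cases} \tag{8}$$

It remains to identify the first augmentation.

Suppose the comparator is idle in the present round. Then $X_\alpha=X_\beta=LE$. Proposition 2 applies, and the two last connectors have equal residual capacities. After exchanging their names if necessary, the path chosen is $P_\alpha$ or $P_\beta$. By (7) it is $P_\alpha$ if $x<0$ and $P_\beta$ if $x>0$. Thus (8) is a permitted outcome. If $x=0$, we revise the evaluation $X'$ from this gate onward to agree with the choice made.

Suppose instead that the comparator is active in the present round. Its present second argument is $\eta$, so the definition of a comparator gives $|X_\alpha-X_\beta|\ge\eta>LE'$. It is idle in the next round, so $x=y=0$. By (7), the width of the path with the larger load exceeds the smaller load, and Proposition 1 forces that path. Then (8) gives $T_\alpha=T_\beta=LE'$, as required. ‖

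We have followed [5] in combining opposite arcs into one residual capacity, but the construction does not depend on this convention. Number the links $1,2,\dots$, put $\Sigma=\sum_iX_i^0$, and delete the arcs $(u_\ell,v_\ell)$. For each link with positive initial slack, add two paths with private connectors that visit that link alone. One crosses from $v_\ell$ to $u_\ell$, with connectors of capacity $3\ell\Sigma+\sigma_\ell(X^0)$. The other crosses in the opposite direction, with connectors of capacity $3\ell\Sigma$. Give each $(v_\ell,u_\ell)$ twice the total capacity leaving $s$. The proof of Proposition 1 shows that the new paths are saturated first, in decreasing order of capacity, and this leaves state $X^0$.

**2.3. A DIVISION PROCESS.** For the rest of the construction let $\theta$ satisfy (2). Subtracting integers, we may assume $0<\theta_i<1$.

We need a contracting computation in $G(\theta)$ that does not halt. The Euclidean algorithm is not enough, since its largest register stalls while a large quotient is being found. We shall instead use it to supply small elements of $G(\theta)$, from which a clock can be built.

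The following is Brun's extension of the Euclidean algorithm [2], with remainders computed by the Fibonacci method of Floyd and Knuth [6].

ALGORITHM A: Repeated Division

Initially $x_0=U=1$, $x_i=\theta_i$ for $1\le i\le r$, and $g=g'=0$.

(1) Let $x$ and $y$ name the largest and second largest of the registers $x_i$. Set $U=x$ and $(g,g')=(y,y)$.

(2) While $g<x$, replace $(g,g')$ by $(g+g',g)$.

(3) While $2g>3y$, replace $(g,g')$ by $(g',g-g')$ and then, if $x>g$, subtract $g$ from $x$.

(4) Go to (1).

A *move* is an execution of (1) or (4), or one loop test together with the loop body if the test succeeds.

The inequality $x<g$ holds before and after each pass through (3), and the loop ends with $g=y$. Thus (1)–(3) replace $x$ by its remainder modulo $y$. The $x_i$ remain a basis of $G(\theta)$, so they stay positive and no test is tied. No register ever exceeds $2U$.

LEMMA 3. *There is a positive integer $C$, depending only on $r,\gamma,\tau$, such that after $k$ moves*

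$$2^{-k}\le U\le2^{1-k/C}.$$

Let $U_j$ be the largest $x_i$ after $j$ divisions. Then $U_{j+1}$ is the divisor in the next division. The lemma rests on the following bounds.

PROPOSITION 3. *For all $j$, $\ U_{j+r+1}\le U_j/2$ and $U_{j+1}\ge(\gamma/r)U_j^{\tau+2}$.*

PROOF. Each remainder is less than half the dividend. Hence every further division reduces the number of $x_i$ exceeding $U_j/2$, until none is left. This gives the first bound.

Put $\theta_0=1$, and express each $\theta_i$ in the current basis. A division $x=Qy+x'$ passes the coefficient of $x$ to $x'$, and adds $Q$ times that coefficient to the coefficient of $y$. So all coefficients are nonnegative integers. Only the coefficient of the new largest element $y$ changes, and it is at most $\theta_i/y\le1/y$. By induction, after $j$ divisions all coefficients are at most $1/U_j$, and the coefficient of $U_j$ in $\theta_0$ is positive.

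We may therefore write $\theta_i=p_iU_j+\rho_i$, where the $p_i$ are integers with $0\le p_i\le1/U_j$, $p_0\ge1$, and $0\le\rho_i\le rU_{j+1}/U_j$. Then

$$|p_0\theta_i-p_i|=|p_0\rho_i-p_i\rho_0|\le rU_{j+1}/U_j^2 .$$

By (2), the right side is at least $\gamma p_0^{-\tau}\ge\gamma U_j^\tau$. ‖

To prove Lemma 3, put $\lambda_j=\log_2(1/U_j)$. Proposition 3 gives $j+1\le(r+1)(\lambda_j+1)$ and $\lambda_{j+1}=O(\lambda_j+1)$.

One pass through loop (2) at most doubles $g$, and two passes at least double it. Loop (3) makes as many passes as loop (2). Hence division $j+1$ takes at least $\lambda_{j+1}-\lambda_j$ moves and at most $O(1+\lambda_{j+1}-\lambda_j)$ moves. If $U=U_j$ after $k$ moves, summing these estimates gives

$$\lambda_j\le k\le O(j+1+\lambda_{j+1})\le C(\lambda_j+1),$$

which is the assertion of the lemma. ‖

**2.4. A RENEWABLE CLOCK.** In statements about computability, elements of $G(\theta)$ are given by their integer coordinates. We do not assume that $\theta$ is computable.

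THEOREM 3. *Let $\theta$ be Diophantine. There are a directed graph and a computable sequence $c_1,c_2,\dots$ of capacity functions on it, with values in $G(\theta)$, such that for each $\nu$ the runs for $c_\nu$ are either all finite or all infinite. The set of $\nu$ for which they are finite is undecidable. In particular, for some $\nu$ every run is infinite.*

A *counter machine* has finitely many nonnegative integer counters and a finite list of instructions. An instruction may halt, increment a counter, or test a counter for zero and decrement it if it is positive. There is a counter machine whose halting is undecidable when it starts with $\nu\ge1$ in its first counter and zero in the others [9]. Fix such a machine.

Our clock is the first of two registers $(a,b)=(F_{i+1}w,F_iw)$, where the $F_i$ are the Fibonacci numbers and $w>0$ is the current *unit*. A *tick* replaces $(a,b)$ by $(b,a-b)$. When $a\ge8w$, it multiplies $a$ by a factor between $\frac12$ and $\frac23$. Such a clock eventually runs down. Before it does, we build another of about the same size from a much smaller unit. The counters are stored as multiples of $w$.

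ALGORITHM B: Renewal of the Clock

(1) Set $\bar w=U$ and $(\bar a,\bar b)=(\bar w,\bar w)$. Set a spare register for each counter to zero.

(2) For each counter in turn, while its register exceeds $w/2$, subtract $w$ from it and add $\bar w$ to its spare.

(3) If $2(\bar a+\bar b)<a$, replace $(\bar a,\bar b)$ by $(\bar a+\bar b,\bar a)$ and repeat (3). Otherwise complete the renewal: replace $a,b,w$ by $\bar a,\bar b,\bar w$, replace the counters by their spares, clear the barred and spare registers, and execute one instruction of the counter machine.

A move is an execution of (1), one loop test of (2) with its body, or one execution of (3). Only the test $2(\bar a+\bar b)<a$ can be tied, and either outcome will be acceptable.

ALGORITHM C: One Step of the Program

(1) Tick.

(2) Make $16C$ moves of Algorithm A.

(3) Continue Algorithm B, beginning a renewal if none is in progress. Stop after $C'$ moves or when the renewal is complete, whichever comes first.

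(4) If the counter machine has halted, set all registers to zero.

The constant $C'$ is chosen below. The finite control information of Algorithms A and B and of the counter machine is kept in binary, in registers holding $a$ or $-a$. These are read by sign tests at the start of a step and rewritten at its end. Thus Algorithm C is a program in the sense of Section 2.1.

Start it with Algorithm A in its initial state, $w=1$, the first counter equal to $\nu$, and the other counters and the barred and spare registers zero. Let $(a,b)$ be consecutive Fibonacci numbers whose larger member $a_0$ satisfies $2^{13\nu}\le a_0\le2^{13\nu+1}$.

LEMMA 4. *For a suitable $C'$, depending only on $C$ and the counter machine, this starting vector is contracting for every $\nu\ge1$. Each computation from it halts if and only if the counter machine halts on $\nu$.*

Theorem 2 and Lemma 4 give all of Theorem 3 except the computability of $c_\nu$. For this, note that the starting registers are the $\theta_i$ and integers computable from $\nu$. The procedure of Theorem 2 therefore tests only numbers $\mu_0+\sum_{i\ge1}\mu_i\theta_i$ in which $\mu_1,\dots,\mu_r$ are bounded independently of $\nu$. A finite table of the integer parts of the sums $\sum_{i\ge1}\mu_i\theta_i$ decides all these tests.

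PROOF OF LEMMA 4. Let $U(k)$ be the value of $U$ after part (2) of step $k$, with $U(0)=1$. By Lemma 3,

$$2^{-16Ck}\le U(k)\le2^{1-16k}. \tag{9}$$

Regard the starting configuration as step 0. We show by induction on the operations performed that, throughout step $l$ and until the machine halts,

$$8^{-l}a_0\le a\le a_0 . \tag{10}$$

Assume (10) has held so far, and consider a renewal begun in step $k$. At most one instruction of the counter machine is executed per step, so the counters sum to at most $\nu+k$. The pair $(\bar a,\bar b)$ can advance at most

$$2\log_2(a_0/U(k))+1\le2(13\nu+1+16Ck)+1$$

times. We may thus choose $C'$, independently of $\nu$ and $k$, so that the renewal takes at most $C'(\nu+k)$ moves. It then cannot continue beyond step $2k+\nu-1$. The following renewal begins by step $2k+\nu$, and cannot continue beyond step $4k+3\nu-1$.

Consequently, if $U(k)$ is serving as $\bar w$ or $w$ in step $l$, then $l\le4k+3\nu-1$. This also holds for the initial unit $U(0)$, which is replaced by step $\nu+1$, and it holds trivially when $k=l$. For any such $k$, (9) and (10) give

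$$a/U(k)\ge2^{13\nu-3l+16k-1}\ge2^{l+\nu+3}.$$

Hence

$$a\ge2^{l+\nu+3}\max\bigl(w,\bar w,U(l)\bigr). \tag{11}$$

In particular $a\ge8w$, so a tick multiplies $a$ by a factor in $[\frac12,\frac23]$.

Next, $\bar a\le a$ at all times. Before the first advance this follows from (11). Just after an advance we have $2\bar a\le a$, and at most one tick precedes the next move of Algorithm B. When a renewal is completed we also have $a\le2(\bar a+\bar b)\le4\bar a$. Completion therefore multiplies $a$ by a factor in $[\frac14,1]$.

A step contains one tick and at most one completion. This preserves (10), and shows that every step multiplies the clock by at most $\frac23$.

At the end of step $l$, the registers $b,\bar a,\bar b$ are at most $a$. The counter and spare registers are at most $(\nu+l)\max(w,\bar w)$, and those of Algorithm A are at most $2U(l)$. By (11), no register exceeds $a$ in absolute value. So the starting vector is contracting.

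Finally, every renewal is completed and executes one instruction, and $a$ remains positive until the counter machine halts. ‖

The two halves of our result can be seen in a single family of networks.

COROLLARY 1. *There is a network whose capacities are fixed integer combinations of 1 and a parameter $\theta$, nonnegative for $\theta$ in an interval $I$, with the following properties. Every run is infinite for a set of $\theta\in I$ of positive Lebesgue measure. Yet the set of $\theta\in I$ for which some run is infinite is nowhere dense.*

PROOF. Take $r=1$, $\tau=2$, and $\gamma=\frac1{10}$. The numbers in $(0,1)$ that violate (2) have measure at most $\sum_q2\gamma q^{-2}<1$. The same program, and hence the same graph, serves for all the others. Fix $\nu$ on which the counter machine does not halt. The procedure of Theorem 2 can produce only finitely many lists of integer coordinates for the capacities, so one list serves for a set of positive measure. Let $I\subseteq[0,1]$ be the interval on which these capacities are nonnegative.

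For rational $\theta$ every run is finite. Fix a rational $p/q\in I$. The bounds $H$ and $D$ can be chosen uniformly on $I$, so Lemma 1 applies to all irrational $\theta\in I$ sufficiently near $p/q$. For $r=1$ the kernel of $\psi$ is cyclic, and its positive elements are bounded away from zero. The widths have a finite sum, so the run is finite. Thus every rational point has a neighborhood in $I$ on which all runs are finite. ‖

Theorems 1 and 3 together answer the question of Section 1.1.

THEOREM 4. *Let $1,\theta_1,\dots,\theta_r$ be linearly independent over the rationals, $r\ge1$. For the maximum-augmentation rule on networks with capacities in $G(\theta)$, the following are equivalent:*

*(i) $\theta$ is Liouville;*

*(ii) every run on every such network is finite;*

*(iii) every such network has at least one finite run;*

*(iv) it is decidable, from the graph and the integer coordinates of the capacities, whether such a network has a finite run.*

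## REFERENCES

1. BACKMAN, S., AND HUYNH, T. Transfinite Ford-Fulkerson on a finite network. arXiv:1504.04363 (2015).
2. BRUN, V. Algorithmes euclidiens pour trois et quatre nombres. *Treizième Congrès des Mathématiciens Scandinaves* (Helsinki, 1957), pp. 45–64.
3. DEAN, B. C., GOEMANS, M. X., AND IMMORLICA, N. Finite termination of "augmenting path" algorithms in the presence of irrational problem data. *Proc. 14th European Symposium on Algorithms*, 2006, pp. 268–279.
4. DISSER, Y., AND SKUTELLA, M. The simplex algorithm is NP-mighty. arXiv:1311.5935 (2013).
5. EDMONDS, J., AND KARP, R. M. Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM 19* (1972), 248–264.
6. FLOYD, R. W., AND KNUTH, D. E. Addition machines. *SIAM J. Comput. 19* (1990), 329–340.
7. FORD, L. R., AND FULKERSON, D. R. *Flows in Networks*. Princeton U. Press, Princeton, N.J., 1962.
8. MAHLER, K. On the approximation of π. *Indag. Math. 15* (1953), 30–42.
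9. MINSKY, M. L. *Computation: Finite and Infinite Machines*. Prentice-Hall, Englewood Cliffs, N.J., 1967.
10. QUEYRANNE, M. Theoretical efficiency of the algorithm "Capacity" for the maximum flow problem. *Math. Oper. Res. 5* (1980), 258–266.
11. ZWICK, U. The smallest networks on which the Ford-Fulkerson maximum flow procedure may fail to terminate. *Theoret. Comput. Sci. 148* (1995), 165–170.
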